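# Fault-Tolerant Semi-Oblivious Routing: Few Paths Suffice for Any Fixed Number of Router Failures

Claude

*Autonomous unpublished manuscript*

## Abstract

A semi-oblivious routing installs a few paths for each pair of vertices in advance and later adapts only the sending rates. Zuzic ⓡ Haeupler ⓡ Roeyskoe proved that $O(\log n)$ paths per pair can cope with every demand, as long as the network stays intact. Traffic engineers value the approach because it also copes with failures. Applying that theorem separately to every set of $f$ failures takes $n^{O(f)}$ paths per pair.

We show that polylogarithmically many paths suffice for every fixed $f$. Every undirected $n$-vertex network with polynomially bounded integer capacities has a system of $(f+1)^{O(f)}\log^4 n$ paths per pair with the following property. After any $f$ routers and links fail, every demand between pairs that are still connected can be routed on the surviving paths. The congestion is at most $(f+1)^{O(f)}\log^4 n$ times the optimum of the damaged network, or times the largest single demand if that is larger. Nothing is assumed about degrees or connectivity.

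When only links fail, we determine the number of paths up to a constant factor. For $3\le f\le\log n/\log\log n$ and any constant $c\ge5$, competitive ratio $\log^c n$ takes $\Theta(2^f\log^2 n/\log\log n)$ paths per pair in the worst case.

## 1 Introduction

We study the following task.

> *We are given an undirected capacitated network and must install a few paths between every two vertices. An adversary then destroys up to $f$ routers and links and chooses a demand. We must split the demand over the installed paths that survive. Our congestion is compared with that of the best routing in the damaged network, which may use any paths.*

For $f=0$ this is semi-oblivious routing [HKL07]. The model fits wide-area networks, where installing a path is slow and changing a rate is fast. The SMORE system [K+18] takes its paths from Räcke's oblivious routing [Räc08]. Its experiments show two benefits: low congestion and robustness to failures. Zuzic ⓡ Haeupler ⓡ Roeyskoe [ZHR23] gave a worst-case theory for the first benefit. We ask whether a sparse path system can provide the second one on every network.

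There is reason for doubt. Different failures along a long route call for different detours. The failure of a single router can also change the network completely. If a hub is joined to every vertex of a grid by links of huge capacity, then the network behaves like a star until the hub fails, and like a grid afterwards. One route may pass through polynomially many such hubs. In directed networks, two failures already force $\Omega(n)$ paths for a single pair (Section 7).

### 1.1 Our Results and Consequences

For every fixed $f$, we prove that undirected networks with polynomially bounded integer capacities admit $O(\log^4 n)$ paths per pair that are $O(\log^4 n)$-competitive, simultaneously for all sets of $f$ router and link failures and for all demands. As in [ZHR23], the benchmark is never taken to be smaller than the largest single demand (Definition 2.1).

**Consequence: Recovery by Rate Changes Alone.** After a bounded number of failures, no new path has to be installed. Every pair that the damaged network connects is still connected by an installed path. Installing new paths could improve on our guarantee by at most a polylogarithmic factor.

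**Consequence: The Price of a Link Failure.** For link failures, the competitive ratio is polynomial in $f$ and $\log n$, and our upper and lower bounds on sparsity meet for $3\le f\le\log n/\log\log n$. In this range, each further failure doubles the worst-case number of paths, up to an overall constant.

**Technical Challenges.** A failed link has two ends, so all traffic interrupted by $f$ links can be repaired between $2f$ vertices. A failed router may interrupt many unrelated routes, and these need a new oblivious routing of the remaining graph. A pair cannot afford a new path for every router on its route. Our main tool is a rank function on vertices, which singles out $O(\log n)$ routers on each route at each capacity scale. We prove that traffic interrupted at any *other* router gathers around a few anchors, so it can be repaired much as if links had failed.

**Paper organization.** Section 2 states the results, Section 3 reviews related work, and Section 4 lists the known results we use. Section 5 treats router failures and Section 6 treats link failures. Section 7 gives the lower bound. Appendix A proves three supporting lemmas.

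## 2 Technical Discussion

### 2.1 Overview of Concepts

A *network* is a connected undirected graph $G=(V,E)$ on $n$ vertices, possibly with parallel links. Each link $e$ has a positive integer capacity $c_e$, and the total capacity $c(E)$ is $n^{O(1)}$. The *congestion* of a flow is the maximum ratio of load to capacity. A *path system* gives each pair $(s,t)$ a set of simple $s$–$t$ paths. It is *$\alpha$-sparse* if each set has at most $\alpha$ paths.

**Failures.** A *failure set* $F$ consists of at most $f$ vertices and links, where $f\ge1$. A path *survives* if it avoids $F$. A pair $s\ne t$ is *$F$-connected* if $G-F$ contains an $s$–$t$ path. An *$F$-demand* $d$ assigns nonnegative values to $F$-connected pairs. Its least fractional congestion in $G-F$ is $\mathrm{opt}_F(d)$.

**Definition 2.1.** A path system is *$(f,C)$-competitive* if, for every failure set $F$, every $F$-demand $d$ can be split over the surviving paths with congestion at most
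$$C\cdot\max\{\mathrm{opt}_F(d),\ \|d\|_\infty\}.$$
It is *$(f,C)$-competitive for links* if this holds whenever $F\subseteq E$.

**The Benchmark.** The term $\|d\|_\infty$ is necessary even without failures, because a few paths cannot fill a wide cut [ZHR23]. For a nonzero $\{0,1\}$-demand it equals 1. If a link is viewed as $c_e$ parallel unit edges, as in [ZHR23], the benchmark is then at most the integral optimum. Randomized rounding [RT87] makes our routing integral with ratio $O(C+\log n)$.

Alternatively, the term can be removed by multiplying the number of $s$–$t$ paths by the minimum cut value $\mathrm{cut}_G(s,t)$. See Appendix A.3.

### 2.2 Formal Overview of Results

**Theorem 2.2 (Routers and links).** For every $f\ge1$, every network has a path system that is $(f+1)^{O(f)}\log^4 n$-sparse and $\big(f,\ (f+1)^{O(f)}\log^4 n\big)$-competitive.

**Theorem 2.3 (Links).** For every $f\ge1$ and every integer $2\le\beta\le n$, every network has a path system that is $O\big(2^f\log n\,(f+\log_\beta n)\big)$-sparse and $\big(f,\ O(\beta f^2\log^2 n)\big)$-competitive for links.

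**Theorem 2.4 (Impossibility).** Let $n$ be large, $3\le f\le n/4$ and $2\le C\le n^{1/3}$. On some $n$-vertex network, every path system that is $(f,C)$-competitive for links has sparsity $\Omega(2^f\log^2 n/\log C)$.

Theorem 2.3 with $\beta=\lceil\log n\rceil$ and Theorem 2.4 give the tight bound stated in the abstract. Theorem 2.4 also shows that the sparsity in Theorem 2.2 must be exponential in $f$. We do not know whether its competitive ratio can be made polynomial in $f$. Our constructions are randomized and concern congestion only.

## 3 Related Work

**Semi-Oblivious Routing.** Räcke [Räc08] constructed $O(\log n)$-competitive oblivious routings. Hajiaghayi, Kleinberg and Leighton [HKL07] showed that polynomially many paths cannot beat $\Omega(\log n/\log\log n)$. Sparse systems were obtained in [ZHR23] by sampling, and were applied to deterministic local routing in [HPRSZ24]. These results assume an intact network. Our final step, Lemma 5.5, follows the sampling idea of [ZHR23] with a different analysis.

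**Failures in Traffic Engineering.** Oblivious restoration [ABC04], R3 [W+10], splitting over precomputed paths [S+11] and forward fault correction [L+14] optimize the recovery plan of a given network. To our knowledge, no earlier result gives polylogarithmic sparsity and competitiveness on all networks, even for one router failure.

**Fault-Tolerant Structures.** Replacement path coverings [WY13, BCCS26] preserve paths with few hops, and reachability subgraphs [BCR18] preserve connectivity. Neither controls congestion. Comparing against the damaged graph is also the viewpoint of relative survivable network design [DKK22]. Congestion-preserving embeddings are used for rounding under faults in [CJ23].

We borrow three further ideas. Sampling from the cycle space is due to Pritchard and Thurimella [PT11] and was applied to faults in [DP21]. The way a depth-first search tree breaks under vertex failures is exploited in [Kos23]. Our rank function is inspired by heavy-path decompositions [ST83].

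## 4 Formal Notation

Logarithms are base 2. We write $c(W,y)$ for the total capacity between a set $W$ and a vertex $y$. A *cut* partitions the vertices of a graph into two sides. It *separates* two sets if they lie on opposite sides. We use three known results.

**Fact 4.1 [Räc08].** Every capacitated undirected graph has a $\rho$-competitive oblivious routing with $\rho=O(\log n)$. That is, each connected pair has a random simple path $P(s,t)$ such that $\sum d(s,t)\Pr[e\in P(s,t)]\le\rho\,\mathrm{opt}(d)\,c_e$ for all demands $d$ and links $e$.

**Fact 4.2 [E+14, Theorem 3.6].** For every capacitated graph and terminal set $T$, there are weights $w_p$ on paths with both ends in $T$ such that:

- $\sum_{p\ni e}w_p\le\eta c_e$ for every link $e$, where $\eta=O(\log n)$;
- for every partition $(X,Y)$ of $T$, the total weight of $X$–$Y$ paths is at least the maximum $X$–$Y$ flow.

These paths are obtained by routing the edges of a flow sparsifier in the graph. A *draw at scale $K$* keeps each path independently with probability $1-e^{-w_p/K}$. It uses a link $e$ with probability at most $\eta c_e/K$. If the maximum $X$–$Y$ flow is $\varphi$, it contains an $X$–$Y$ path with probability at least $1-e^{-\varphi/K}$.

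**Fact 4.3 [BCR18].** Every digraph with a source has a subgraph of in-degree at most $2^f$ that preserves reachability from the source after any $f$ vertex failures.

Given an undirected graph, bidirect it and apply Fact 4.3 from $s$. Then reverse the result and apply it from $t$. Forgetting directions gives a *preserver*: a subgraph of maximum degree at most $2^{f+1}$ that preserves $s$–$t$ connectivity after any $f$ vertex failures.

## 5 Constructing Fault-Tolerant Semi-Oblivious Routings

This section proves Theorem 2.2. Subdivide every link, giving both halves its capacity. A link failure becomes a vertex failure, and $\log n$ changes by a constant factor. So failure sets in this section consist of vertices, unless stated otherwise.

### 5.1 Technical Overview

**Idea: Repairs Priced by Cuts.** Suppose a route is broken, and its two surviving ends can still exchange $K$ units of flow. We prepare a few detours in advance so that one is likely to reconnect the ends, using each link $e$ with probability about $c_e/K$. Such repairs are affordable if, for each $K$, only about $K$ units of traffic have ends separated by a cut of capacity $K$. This holds for link failures. It fails for a hub over a grid, where every packet has its own small cut.

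**Idea: Ranks.** A vertex has high rank if every set that contains it and has a cheap boundary is large. A boundary is cheap if it can be covered by a few vertices and by links of capacity about $K$. A route prepares a fresh path, sampled from the oblivious routing of $G-v$, only for those vertices $v$ at which its rank jumps.

Suppose a failed vertex $v$ causes no jump. A route reaching $v$ has then already met a vertex of almost the same rank. Take two such routes inside the set that witnesses the rank of $v$. A small cut between them would halve this set and so lower the rank of one of them. Hence these routes behave as if they had a common endpoint.

**Idea: Sharing the Rank Budget.** A fresh path can fail too, so the construction recurses. Plain recursion would give $(\log n)^f$ branches. We instead measure sizes inside the witness set. A jump of size $j$ then leaves only $j$ units of rank for its branch, and the exponent of $\log n$ no longer depends on $f$.

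### 5.2 Structure of the Proof

We first build an object that reacts to failures but not to demands.

**Definition 5.1.** An *$(\alpha,C)$-menu routing* gives each pair a random set of at most $\alpha$ paths, called its *menu*. For each $F$ for which the pair is $F$-connected, the same random outcome determines a *choice* $Q_F(s,t)$. This is a surviving menu path or the symbol $\bot$. We require $\Pr[Q_F(s,t)=\bot]\le1/4$ and, for all $F$-demands $d$ and links $e$,
$$\sum_{s,t}d(s,t)\Pr[e\in Q_F(s,t)]\le C\,\mathrm{opt}_F(d)\,c_e .$$

For every vertex set $S$ with $|S|\le f$, fix a $\rho$-competitive oblivious routing of $G-S$. Every $S$-connected pair samples a path $P_S$ from it. A *skeleton* of a pair is a union of between 1 and $f+1$ of its paths $P_S$.

**Lemma 5.2 (Main Lemma).** For every $K>0$ there is a deterministic rule that builds $2^{O(f)}\log^2 n$ skeletons from the paths of a pair. For each $F$ for which the pair is $F$-connected, the rule designates one of them, $H_{K,F}$, which uses only paths $P_S$ with $S\subseteq F$.

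Call the pair *$K$-stuck* if some cut of $G-F$ of capacity at most $K$ separates the components of $s$ and $t$ in $H_{K,F}-F$. Then every $F$-demand with $\mathrm{opt}_F(d)\le1$ satisfies
$$\sum_{s,t}d(s,t)\Pr[(s,t)\text{ is }K\text{-stuck}]\le(f+1)^{O(f)}K\log^2 n .$$

The next three lemmas are proved in Appendix A. The first enlarges a skeleton so that it stays connected.

**Lemma 5.3 (Repair).** Let $H_0$ be a union of between 1 and $f+1$ simple $s$–$t$ paths, and let $K>0$. There is a random connected subgraph $H\supseteq H_0$ with the following properties, where $\gamma=2^{O(f)}\log n$.

1. $\Pr[e\in H]\le\gamma c_e/K$ for every link $e\notin H_0$.
2. Let $F$ be a failure set with $s,t\notin F$. Suppose that no cut of $G-F$ of capacity less than $K$ separates the components of $s$ and $t$ in $H_0-F$. Then $H-F$ connects $s$ and $t$ with probability at least $7/8$.

If $H_0$ is a single path and only links fail, the same holds with $\gamma=O(f\log n)$.

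The second lemma extracts paths from a subgraph without knowing the failures.

**Lemma 5.4 (Survival).** In every connected graph $H$, every pair $s\ne t$ has:

1. a random simple $s$–$t$ path that, for each link set $F$ not separating $s$ from $t$, avoids $F$ with probability at least $2^{-|F|}$;
2. a random simple $s$–$t$ path that, for each set $F$ of at most $f$ other vertices not separating $s$ from $t$, avoids $F$ with probability at least $q=(f+1)^{-O(f)}$.

Call a path system *connecting* if, for every failure set $F$, every $F$-connected pair has a surviving path. There are $n^{O(f)}$ failure sets. Lemma 5.4 and a union bound therefore give connecting systems of sparsity $O(q^{-1}f\log n)$, and of sparsity $O(2^ff\log n)$ for link failures.

**Lemma 5.5 (Sampling).** Take a connecting system and add $\Theta(\log n)$ independent menus per pair from an $(\alpha,C)$-menu routing. With high probability, the result is $(f,\,O(C+f+\log n))$-competitive. The same holds when failures are restricted to vertices or to links.

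### 5.3 Proving the Main Lemma

**Ranks.** Fix $K$. The *boundary cost* of $W\subseteq V$ is
$$\kappa(W)=\sum_{y\notin W}\min\Big\{\frac1f,\ \frac{c(W,y)}K\Big\}.$$
Comparing terms gives
$$\kappa(W\cap W')\le\kappa(W)+\kappa(W').\tag{1}$$
If $Z$ is a side of a cut of $G-F$ of capacity at most $K$, then
$$\kappa(Z)\le |F|/f+K/K\le2.\tag{2}$$

For a nonempty set $U\subseteq V$, define the *rank* of a vertex $v$ as
$$r_U(v)=\min\Big\{\log|W\cap U|+\tfrac14\kappa(W)\ :\ v\in W,\ W\cap U\ne\emptyset\Big\}.$$
Fix a minimizer $W_U(v)$. It depends on neither the pair nor the failures. Taking $W=V$ shows that
$$0\le r_U(v)\le\log|U|\qquad\text{and}\qquad\kappa(W_U(v))\le4\log n.\tag{3}$$
For a set $A$, let $r_U(A)=\max_{x\in A}r_U(x)$.

**The branching tree.** Each pair builds a rooted tree. A node holds a set $S$ and one *state* $(A,U)$ for each of the two terminals. The terminal always belongs to $A\cap U$. At the root, $S=\emptyset$ and the states are $(\{s\},V)$ and $(\{t\},V)$.

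Consider a node and a terminal with state $(A,U)$. Walk along $P_S$ from that terminal. For an inner vertex $v$, let $A_v$ consist of $A$ and the vertices strictly before $v$. Call $v$ *critical* for the terminal if
$$A_v\subseteq W_U(v)\qquad\text{and}\qquad j(v):=r_U(v)-r_U(A_v)\ge\tfrac12 .$$

If $v$ is critical, $|S|<f$, and the pair is $(S\cup\{v\})$-connected, the node gets a child with set $S\cup\{v\}$. In the child, this terminal has state $(A_v,\ U\cap W_U(v))$, and the other terminal keeps its state.

The skeleton of a node is the union of the paths $P_S$ of the node and its ancestors.

**Lemma 5.6.** The tree has at most $4^{f+1}(1+2\log n)^2$ nodes.

*Proof.* The *gap* of a state is $g=\log|U|-r_U(A)$, which lies in $[0,\log n]$. If $v$ precedes $v'$ on the walk, then $r_U(A_{v'})\ge r_U(v)$. So the jumps of the critical vertices of one terminal telescope, and $\sum_v j(v)\le g$.

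Next we show that the new state created by $v$ has gap at most $j(v)$. Put $W=W_U(v)$ and $U'=U\cap W$. Let $x\in A_v\subseteq W$, and let $W'$ contain $x$ and meet $U'$. Then $W\cap W'$ contains $x$ and meets $U$. By (1),
$$r_U(x)\le\log|W'\cap U'|+\tfrac14\kappa(W')+\tfrac14\kappa(W).$$
Hence $r_{U'}(A_v)\ge r_U(A_v)-\kappa(W)/4$. Also $\log|U'|=r_U(v)-\kappa(W)/4$. Subtracting gives the claim.

Give a node with gaps $g_s,g_t$ the weight $(1+2g_s)(1+2g_t)$, which is at least 1. Every jump is at least $1/2$, so
$$\sum_v(1+2j(v))\le4\sum_vj(v)\le2(1+2g).$$
Thus the children created by one terminal weigh at most twice as much as their parent in total. The total weight grows by a factor of at most 4 per level, and the depth is at most $f$. ∎

**The designated skeleton.** Given $F$, descend from the root. If $P_S$ survives, stop. Otherwise, consider the first failed vertex of $P_S$ as seen from each terminal. If one of them is critical for its terminal, move to the corresponding child, preferring $s$. If neither is, stop.

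Throughout the descent $S\subseteq F$, so the required child exists. Let $H_{K,F}$ be the skeleton of the last node.

**Packets and ends.** Fix $F$ and $d$ with $\mathrm{opt}_F(d)\le1$. A *packet* is a pair together with an outcome of its sampled paths. Its weight is $d(s,t)$ times the probability of that outcome. For $S\subseteq F$, the demand is routable with congestion 1 in $G-S$. Summing Fact 4.1 over these sets gives, for every link $e$,
$$\text{weight of packets with }e\in\textstyle\bigcup_{S\subseteq F}P_S\ \le\ 2^f\rho\,c_e.\tag{4}$$

We must bound the weight of the $K$-stuck packets. The last path $P_S$ of such a packet does not survive. For each terminal, let $(A,U)$ be its last state and let $v$ be the first failed vertex it sees on $P_S$. We call $A_v$ an *end* of the packet, of *type* $(U,v)$. By construction:

- $A_v$ avoids $F$ and contains the terminal, which lies in $U$;
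- both $A_v$ and $A_v\cup\{v\}$ induce connected subgraphs of the skeleton;
- $v$ is not critical for the terminal.

The set $U$ is determined by the sequence of failed vertices at which this terminal branched. So a type is determined by a sequence of distinct elements of $F$. Over all packets, there are therefore at most $3f!$ types.

**Anchors.** For a type $(U,v)$, put $W=W_U(v)$. A *gate* is a vertex $y\notin W$ with $c(W,y)\ge K/f$. A link from $W$ to any other outside vertex is *thin*. By (3), the type has at most $4f\log n$ gates, and its thin links have total capacity at most $4K\log n$.

Discard every stuck packet whose designated skeleton uses a thin link of any type. By (4), the discarded weight is at most
$$3f!\cdot4K\log n\cdot2^f\rho.\tag{5}$$

Give each end $A_v$ of a remaining stuck packet an *anchor* as follows.

- If $A_v\subseteq W$, its anchor is the type $(U,v)$.
- Otherwise, some skeleton link inside the connected set $A_v\cup\{v\}$ leaves $W$, because $v\in W$. This link is not thin, so $A_v$ contains a gate. Take such a gate as the anchor.

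There are at most $3f!(1+4f\log n)$ anchors.

**Lemma 5.7.** No cut of $G-F$ of capacity at most $K$ separates two ends with the same anchor.

*Proof.* If the anchor is a vertex, both ends contain it. So let it be a type $(U,v)$, put $W=W_U(v)$, and suppose such a cut exists.

One side $Z$ satisfies $|W\cap Z\cap U|\le|W\cap U|/2$. Let $A_v$ be the end on that side. The set $W\cap Z$ contains $A_v$, so it meets $U$. By (1) and (2),
$$r_U(A_v)\le\log|W\cap U|-1+\tfrac14(\kappa(W)+2)=r_U(v)-\tfrac12 .$$
Since $A_v\subseteq W$, the vertex $v$ is critical. This is a contradiction. ∎

**Counting the stuck packets.** Form a multigraph on the anchors in which each remaining stuck packet joins the anchors of its two ends. Repeat the following step while a packet remains.

Pick a packet $\pi$ and a cut witnessing that it is stuck. This cut separates the ends of $\pi$. Discard all packets whose designated skeleton uses a link of the cut. They weigh at most $2^f\rho K$ by (4). Also discard all packets whose terminals are separated by the cut, including $\pi$. They weigh at most $K$, since $\mathrm{opt}_F(d)\le1$.

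Each retained packet has both ends entirely on the same side of the cut. By Lemma 5.7, among the ends of $\pi$ and of the retained packets, the side of an end depends only on its anchor. So no path of retained packets joins the two anchors of $\pi$. The step therefore increases the number of components of the multigraph.

Hence there are fewer steps than anchors, and together they discard weight at most
$$3f!(1+4f\log n)(2^f\rho+1)K .$$
Adding (5) and using $\rho=O(\log n)$ proves Lemma 5.2. ∎

### 5.4 Finishing the Reduction

*Proof of Theorem 2.2.* Use the scales $K=\frac12,1,2,\dots,K_{\max}$, where $K_{\max}$ is the first power of two that is at least $c(E)$. A pair uses the same paths $P_S$ at all scales.

For each scale and each skeleton of Lemma 5.2, sample a repair subgraph $H$ at that scale by Lemma 5.3, using fresh randomness. Add to the menu $\lceil3/q\rceil$ independent paths of $H$ from Lemma 5.4(2). The menu has $(f+1)^{O(f)}\log^3 n$ paths.

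Given $F$, let $K^*$ be the largest scale at which the pair is not stuck. It exists because capacities are integers, so an $F$-connected pair is never $\frac12$-stuck. Let $Q_F(s,t)$ be the first surviving path among those generated for $H_{K^*,F}$ at scale $K^*$, or $\bot$ if there is none. Then $\Pr[\bot]\le1/8+e^{-3}<1/4$.

Scale the demand so that $\mathrm{opt}_F(d)=1$. A packet with $K^*=K<K_{\max}$ is $2K$-stuck. The total demand is at most $c(E)\le K_{\max}$. So for every $K$, the packets with $K^*=K$ weigh at most $(f+1)^{O(f)}K\log^2 n$.

The paths $P_S$ determine $K^*$ and the designated skeleton. Conditioning on them, and using (4) and Lemma 5.3, the expected load of a link $e$ is at most
$$2^f\rho\,c_e+\sum_K(f+1)^{O(f)}K\log^2 n\cdot\frac{\gamma c_e}K\ \le\ (f+1)^{O(f)}\log^4 n\cdot c_e .$$
We have constructed a menu routing, and Lemma 5.5 completes the proof. ∎

## 6 Semi-Oblivious Routing Under Link Failures

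For link failures, no branching is needed.

*Proof of Theorem 2.3.* Each pair samples one path $P$ from Fact 4.1 and puts it on its menu. For each $K=1,\beta,\beta^2,\ldots\le c(E)$, it samples a repair subgraph of $P$ by the link version of Lemma 5.3. It adds $3\cdot2^f$ independent paths of this subgraph from Lemma 5.4(1). The menu has $O(2^f\log_\beta n)$ paths.

Given $F\subseteq E$, choose $P$ if it survives. Otherwise, let $a$ be the vertex where $P$ enters its first failed link, and $b$ the vertex where it leaves its last. Let $\lambda\ge1$ be the minimum $a$–$b$ cut value in $G-F$. Choose a surviving path generated at the largest scale $K\le\lambda$. As before, one exists with probability at least $3/4$. A link $e\notin P$ is used with probability at most $\beta\gamma c_e/\lambda$.

Let $\mathrm{opt}_F(d)=1$. The failed links have at most $2f$ endpoints. By the Gomory–Hu theorem [GH61], some family of fewer than $2f$ cuts of $G-F$ contains a minimum cut for every two of these endpoints. Assign each interrupted packet to the cut for its vertices $a,b$.

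Consider a packet assigned to a cut of capacity $\lambda$. Either the cut separates its terminals, or $P$ crosses the cut before $a$ or after $b$. So the packets assigned to this cut weigh at most $(1+\rho)\lambda$. The sum of $\text{weight}/\lambda$ over all interrupted packets is therefore at most $2f(1+\rho)$.

The expected congestion is thus at most $\rho+2f(1+\rho)\beta\gamma=O(\beta f^2\log^2 n)$. Apply Lemma 5.5 with a connecting system of sparsity $O(2^ff\log n)$. ∎

## 7 Lower Bound

The proof combines a pigeonhole argument over sources, in the spirit of [ZHR23], with the counting argument for independent set families [KS73]. Backup links of different capacities force this cost to be paid once per capacity scale.

*Proof of Theorem 2.4.* Let $\beta=\lceil C\rceil+1$, $h=\lfloor\log_\beta\sqrt n\rfloor\ge1$ and $M=\lfloor n/5\rfloor$. Build a chain that ends at a sink $t$. Each *stage* of the chain consists of two parallel links between consecutive vertices. There are three kinds of stages:

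- $h$ *backup stages*, where stage $i$ has a main link of capacity $n$ and a backup of capacity $\beta^i$;
- $f-3$ *selector stages*, whose links both have capacity $n$;
- $M$ *test stages*, whose links both have capacity $n$ and are labelled 0 and 1.

Attach $M$ sources to the start of the chain by unit links. Add pendant vertices to reach $n$ vertices.

A source–sink path has *class* $(i,\omega)$ if $i$ is the smallest index of a backup that it uses and $\omega$ is its sequence of selector links. There are $h2^{f-3}$ classes.

Suppose the sparsity is at most $2^{f-6}h\log n$. Some class $(i,\omega)$ then has at most $\frac18\log n$ paths per source on average. So at least $M/2$ sources have at most $\frac14\log n$ paths in this class.

For such a source, group the test stages by the vector of labels that its paths of class $(i,\omega)$ use there. There are at most $n^{1/4}$ groups. Two independent uniform test stages are distinct and in the same group with probability at least $n^{-1/4}-1/M$. Hence some stages $j\ne j'$ share a group for at least
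$$\tfrac M2\big(n^{-1/4}-1/M\big)\ge\sqrt n\ge\beta^i$$
sources. Let $\beta^i$ of these sources each send one unit to $t$.

Fail the main link of backup stage $i$, the selector links outside $\omega$, link 0 of stage $j$, and link 1 of stage $j'$. These are $f$ failures, and $\mathrm{opt}_F(d)=1$.

Every path of class $(i,\omega)$ from a chosen source uses equal labels at $j$ and $j'$, so it is destroyed. A surviving path must follow $\omega$ and use backup $i$. It therefore also uses a backup of smaller index. Those backups have total capacity less than $\beta^i/(\beta-1)$. So either the demand cannot be routed, or its congestion exceeds $\beta-1\ge C$.

The sparsity must therefore exceed $2^{f-6}h\log n=\Omega(2^f\log^2 n/\log C)$. ∎

**Directed networks.** Take directed paths $s=u_1\to\dots\to u_k$ and $v_1\to\dots\to v_k=t$, with rungs $u_i\to v_i$. Every $s$–$t$ path uses exactly one rung. Failing $u_i\to u_{i+1}$ and $v_{i-1}\to v_i$, where these arcs exist, leaves only the path through rung $i$. So $k=n/2$ paths are needed just to stay connected.

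## A Deferred Proofs

### A.1 The Repair Lemma

**Link failures.** Start with $H=H_0$. In each of $16f$ rounds, make a draw at scale $K$ in $G-E(H)$ with terminals $V(H)$, and add it to $H$. The graph $H$ stays connected, and property 1 holds with $\gamma=16f\eta$.

Let $\Phi$ be the number of components of $H-F$ plus $|F\setminus E(H)|$. Initially $\Phi\le f+1$. It never increases, since each newly included failed link creates at most one component.

Suppose $H-F$ does not connect $s$ and $t$, so that $\Phi\ge2$. Let $X$ be the component of $s$ and let $Y=V(H)\setminus X$. By hypothesis, $G-F$ carries $K$ units of flow from $X$ to $Y$. Trim each flow path to an $X$–$Y$ subpath with no inner vertex in $H$. The trimmed paths use no link of $H$.

So the draw contains an $X$–$Y$ path with probability at least $1-1/e>1/2$, and in that case $\Phi$ decreases. The expected number of rounds until $s$ and $t$ are connected is at most $2f$. Markov's inequality gives property 2.

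**Vertex failures.** We run $f$ phases, producing connected graphs $H_0\subseteq H_1\subseteq\dots\subseteq H_f=H$. The phase that starts from $H_i$ makes $T=2^{O(f)}$ independent trials. A trial picks a uniformly random set $M\subseteq V(H_i)$ and makes a draw at scale $K$ in $G-M$ with terminals $V(H_i)\setminus M$.

Let $H^+$ be $H_i$ together with all drawn paths. Add a preserver of $H^+$ to $H_i$, and let $H_{i+1}$ be the component of the result that contains $H_i$. All degrees stay at most $\Delta=2(f+1)+f2^{f+1}$. Property 1 holds with $\gamma=fT\eta$.

Let $F_i=F\cap V(H_i)$. The graph $H_i-F_i$ has at most $f\Delta$ components. Consider a partition of these components into $X\ni s$ and $Y\ni t$. As above, $G-F$ carries $K$ units from $X$ to $Y$ on paths with no inner vertex in $H_i$.

A trial has $F_i\subseteq M$ with probability at least $2^{-f}$. Given this, each flow path avoids $M$ with probability $1/4$. So at least $K/8$ of the flow avoids $M$ with probability at least $1/7$. Hence the trial produces an $X$–$Y$ path avoiding $F_i$ with probability at least
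$$2^{-f}\cdot\tfrac17\cdot(1-e^{-1/8})\ge2^{-f-6}.$$

Choose $T=2^{O(f)}$ so that $2^{f\Delta}(1-2^{-f-6})^T\le1/(8f)$. With probability at least $7/8$, every partition is then crossed in every phase. In that case $H^+-F_i$ connects $s$ and $t$ in each phase, and so does $H_{i+1}-F_i$.

If $F_0=\emptyset$, there is nothing to prove. Otherwise $F_0\subseteq\dots\subseteq F_f$ are $f+1$ nonempty sets of size at most $f$. So $F_i=F_{i+1}$ for some $i$, and $H_{i+1}-F$ connects $s$ and $t$. ∎

### A.2 The Survival Lemma

**Link failures.** The link sets whose odd-degree vertices are exactly $s$ and $t$ form an affine space over $\mathbb F_2$. Choose a uniform member $J$. The vertices $s$ and $t$ lie in one component of $J$, so we can output a simple $s$–$t$ path in $J$.

The condition $J\cap F=\emptyset$ consists of $|F|$ linear equations. Any $s$–$t$ path in $H-F$ solves them. They therefore hold with probability at least $2^{-|F|}$.

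**Vertex failures.** We reduce to the case where every failed vertex has degree at most 2. Let $T$ be a depth-first search tree of $H$ rooted at $s$. Every link of $H$ joins an ancestor and a descendant.

*Step 1: a subtree that branches little.* We build ancestor-closed vertex sets $V_0\subseteq\dots\subseteq V_f$. Let $V_0$ be the tree path from $s$ to $t$. The components of $H-V_i$ are spanned by full subtrees of $T$. Contract each of them to a vertex and take a preserver. To obtain $V_{i+1}$, add to $V_i$ the original endpoints of the preserved links and all their ancestors. Inside each component, the added vertices form a tree with at most $2^{f+1}$ leaves.

We claim that $H[V_f]-F$ connects $s$ and $t$. This is clear if $F$ misses $V_0$. Otherwise $F\cap V_i=F\cap V_{i+1}$ for some $i<f$. The preserver of round $i$ has an $s$–$t$ path avoiding $F\cap V_i$. It lifts through the added trees to a path in $H[V_{i+1}]-F$.

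In each added tree, call one link from each non-leaf *heavy*, choosing a child with the most leaves of that tree below it. Also call the links of the path $V_0$ heavy. All other links of $H[V_f]$ are *light*. Each vertex meets at most two heavy links.

A path from the root of $T[V_f]$ enters at most $f$ added trees. Inside each tree, a light link at least halves the number of leaves below. So such a path has at most $f(f+2)$ light links.

*Step 2: a surviving path with few light links.* At most $f$ components of $T[V_f]-F$ contain the parent of a failed vertex. The other components are full subtrees of $T[V_f]$, so no link joins two of them. Thus a shortest sequence of adjacent components from $s$ to $t$ has at most $2f+1$ members. It follows that $H[V_f]-F$ has an $s$–$t$ path $R$ with at most
$$L=2f+2f(f+2)(2f+1)$$
light links.

*Step 3: random pruning.* Mark each vertex independently with probability $1/(4L)$, and delete all light links at marked vertices. Sample a path by part 1 in what remains of $H[V_f]$. If $s$ and $t$ are disconnected there, output any $s$–$t$ path.

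With probability at least $\frac12(4L)^{-f}$, all of $F$ is marked and no endpoint of a light link of $R$ is marked. Then $R$ remains, and at most $2f$ remaining links meet $F$. The sampled path avoids these links with probability at least $4^{-f}$. This gives $q=\frac12(16L)^{-f}=(f+1)^{-O(f)}$. ∎

### A.3 The Sampling Lemma

Take $D=\Theta(\log n)$ menus per pair, with a large enough constant. For each $F$, an $F$-connected pair $u$ then has $D$ independent choices distributed as $Q_F(u)$.

**Few pairs are unlucky.** For a link set $B$, call $u$ *$(F,B)$-unlucky* if $\Pr[Q_F(u)\text{ meets }B]\le1/4$, yet at least $3D/4$ of its choices meet $B$ or equal $\bot$. By Hoeffding's inequality this has probability at most $e^{-D/8}$, independently for different pairs.

Put $N=n+|E|+1$. The probability that some $F$ and $B$ have more than $|B|+f$ unlucky pairs is at most
$$\sum_{k\ge0}N^{f+k}\big(n^2e^{-D/8}\big)^{k+f+1},$$
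which is polynomially small. Assume from now on that this does not happen.

**Duality.** Fix $F$ and an $F$-demand with $\mathrm{opt}_F(d)\le1$ and $\|d\|_\infty\le1$. By linear programming duality, the least congestion on the surviving paths is the maximum of $\sum_ud(u)\delta_u$ over lengths $\ell\ge0$ with $\sum_ec_e\ell_e=1$. Here $\delta_u$ is the length of the shortest surviving installed path of $u$. The system is connecting, so $\delta_u\le1$.

Fix $\ell$. Let $\mu_u$ be the expected length of $Q_F(u)$, counting $\bot$ as 0. Definition 5.1 gives $\sum_ud(u)\mu_u\le C$. So the pairs with $\delta_u\le96\mu_u$ contribute at most $96C$.

Let $N_\theta$ be the number of other pairs with $\theta<\delta_u\le2\theta$. Put each link into a random set $B$ independently with probability $1-e^{-3\ell_e/\theta}$. Then $\mathbb E|B|\le3/\theta$. For a pair $u$ counted by $N_\theta$, we apply Markov's inequality twice.

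- Each choice other than $\bot$ misses $B$ with probability at most $e^{-3}<1/16$. So more than $D/4$ of them miss $B$ with probability at most $1/4$.
- The mean over $B$ of $\Pr[Q_F(u)\text{ meets }B]$ is at most $3\mu_u/\theta<1/16$. So this quantity exceeds $1/4$ with probability at most $1/4$.

Thus $u$ is $(F,B)$-unlucky with probability at least $1/2$. It follows that $N_\theta\le6/\theta+2f$.

Sum $2\theta N_\theta$ over $\theta=\frac12,\frac14,\dots$, down to the first value below $n^{-2}$. The total is $O(\log n+f)$. The pairs with smaller $\delta_u$ contribute at most 1. Hence the congestion is $O(C+f+\log n)$. ∎

To remove $\|d\|_\infty$ from the benchmark, treat $(s,t)$ as $\mathrm{cut}_G(s,t)$ separate pairs that share its demand equally and sample independently. Each has demand at most $\mathrm{opt}_F(d)$. The proof then applies with $n^2$ replaced by the new number of pairs, which is still polynomial.
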